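# On the uniqueness of the upper product transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansari recently showed that the upper product transform $\mathcal T(C)=C\vee\Pi$ is an involution of the class of bivariate stochastically increasing copulas which reverses the pointwise order and preserves the $L^1$-distance $d_1$ of copula derivatives. We prove that either property essentially determines $\mathcal T$. Every bijection of this class that reverses the order in both directions equals $\mathcal T$, possibly followed by the passage $\mathcal R$ to the survival copula. Every self-map of the class that preserves $d_1$ is one of $\mathrm{id},\mathcal R,\mathcal T,\mathcal R\mathcal T$. The maps are not assumed to be affine or to act section by section, and the first result needs no continuity. As a consequence, the upper product transform and the increasing rearrangement can be recovered, up to $\mathcal R$, from their ordering properties.

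**Keywords** Chatterjee's rank correlation; duality; isometry; order automorphism; stochastically increasing copula; upper product; Young tableau

## 1 Introduction and main results

Measures of functional dependence place a random vector $(Y,X)$ on a scale from independence to the case where $Y$ is a function of $X$. Examples are Chatterjee's rank correlation [7, 8], Trutschnig's $\zeta_1$ [17], Wasserstein correlations [18] and rearranged dependence measures [16]. Ansari [1] found that, on the copula scale, these constructions pass through a single operator. In this paper we ask whether a different operator could have the same structural properties.

Let $\mathcal C$ be the set of bivariate copulas. A copula $C$ is *stochastically increasing* (SI) if every section $t\mapsto C(v,t)$ is concave. We write $\mathcal C^\uparrow$ for the set of SI copulas and $\le$ for the pointwise order. The least and greatest elements of $\mathcal C^\uparrow$ are $\Pi(v,t)=vt$ and $M(v,t)=\min\{v,t\}$.

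### 1.1 The upper product transform

The operator studied in [1] is
$$\mathcal T(C)(v,u):=(C\vee\Pi)(v,u)=\int_0^1\min\{\partial_2C(v,t),u\}\,dt .$$
It maps $\mathcal C$ onto $\mathcal C^\uparrow$. Let $C^\uparrow$ be the *increasing rearranged copula*, obtained by rearranging each function $\partial_2C(v,\cdot)$ decreasingly [2, 16]. By [1, Theorem 1.3],
$$\mathcal T^2(C)=C^\uparrow\qquad\text{and}\qquad \mathcal T(C^\uparrow)=\mathcal T(C).\tag{1}$$
The Schur order for copula derivatives is given by $D\le_{\partial_2S}E\iff D^\uparrow\le E^\uparrow$. For $1\le p<\infty$, set $d_p(D,E):=\|\partial_2D-\partial_2E\|_{L^p}$. Then [1, Theorems 5.1 and 3.4] give
$$D\le_{\partial_2S}E\iff\mathcal T(E)\le\mathcal T(D),\qquad d_1(\mathcal T(D),\mathcal T(E))=d_1(D^\uparrow,E^\uparrow).\tag{2}$$
So $\mathcal T$ restricts to an order-reversing isometric involution of $\mathcal C^\uparrow$. Another symmetry of this class is the passage to the survival copula,
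$$\mathcal R(C)(v,t):=v+t-1+C(1-v,1-t).$$

### 1.2 Dualities and isometries of SI copulas

We call a bijection $\Phi$ of $\mathcal C^\uparrow$ an *order automorphism* if $C\le D\iff\Phi(C)\le\Phi(D)$. We call it a *duality* if $C\le D\iff\Phi(D)\le\Phi(C)$. In particular, every decreasing involution is a duality. Our first main result lists all such maps.

**Theorem 1.1 (Order rigidity).**

(i) The order automorphisms of $\mathcal C^\uparrow$ are $\mathrm{id}$ and $\mathcal R$.

(ii) The dualities of $\mathcal C^\uparrow$ are $\mathcal T$ and $\mathcal R\mathcal T$.

The second main result reaches the same four maps from the metric alone.

**Theorem 1.2 (Metric rigidity).** A map $\Phi\colon\mathcal C^\uparrow\to\mathcal C^\uparrow$ preserves $d_1$ if and only if $\Phi\in\{\mathrm{id},\mathcal R,\mathcal T,\mathcal R\mathcal T\}$. These maps form a Klein four-group.

The model for Theorem 1.1 is the characterization of the Legendre transform by Artstein-Avidan and Milman [3]; see [4] for polarity of convex bodies. From this line of work we take the strategy of first identifying extremal elements. On each section, $\mathcal T$ is indeed a Legendre transform; see (5). A single section is not rigid, however. For fixed $v\in(0,1)$, the sections $C(v,\cdot)$ correspond to the closed convex subsets of the triangle with vertices $(0,0),(1,v),(v,v)$ that contain the first two vertices. Rescaling barycentric coordinates gives a two-parameter group of order automorphisms of these sets. The rigidity in Theorem 1.1 comes from the interaction of different levels $v$.

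The closest precedent for Theorem 1.2 is due to Gehér, Titkos and Virosztek [10, Theorem 2.5]. They proved that the isometries of the Wasserstein space $\mathcal W_1([0,1])$ form a Klein four-group, generated by the reflection of the interval and the exchange of distribution and quantile functions. By Lemma 2.1 below, SI copulas correspond to the unit-speed geodesics of that space from the Dirac measure at $0$ to the one at $1$. Theorem 1.2 thus concerns a space of geodesics. The main work is to show that an isometry of this space is induced by a map of points at all.

### 1.3 Consequences for dependence measures

On the class of all copulas, we obtain a converse to (2).

**Corollary 1.3 (Characterization of $\mathcal T$ and $\mathcal T^2$).** Let $\Gamma\colon\mathcal C\to\mathcal C^\uparrow$ be a map.

(i) $\Gamma$ is onto and satisfies $D\le_{\partial_2S}E\iff\Gamma(E)\le\Gamma(D)$ for all $D,E$ if and only if $\Gamma\in\{\mathcal T,\mathcal R\mathcal T\}$.

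(ii) $\Gamma$ is onto and satisfies $D\le_{\partial_2S}E\iff\Gamma(D)\le\Gamma(E)$ for all $D,E$ if and only if $\Gamma\in\{\mathcal T^2,\mathcal R\mathcal T^2\}$.

(iii) $d_1(\Gamma(D),\Gamma(E))=d_1(D^\uparrow,E^\uparrow)$ for all $D,E$ if and only if $\Gamma$ is one of these four maps.

By Theorem 1.1, an $\mathcal R$-invariant functional $\mu$ on $\mathcal C^\uparrow$ has a *dual* $1-\mu\circ\Phi$ that does not depend on the duality $\Phi$. Consider Spearman's rho $\rho(C)=12\iint C-3$ and Spearman's footrule $\psi(C)=6\int_0^1C(t,t)\,dt-2$. Their duals are Chatterjee's $\xi(C)=6\iint(\partial_2C)^2-2$ and $\zeta_1(C)=3d_1(C,\Pi)$.

**Corollary 1.4.** For every duality $\Phi$ of $\mathcal C^\uparrow$ and every $C\in\mathcal C$,
$$\xi(C)=1-\rho(\Phi(C^\uparrow))\qquad\text{and}\qquad\zeta_1(C)=1-\psi(\Phi(C^\uparrow)).$$

**Remark 1.5.** (a) We claim no novelty for the case $\Phi=\mathcal T$ of Corollary 1.4. There, the second identity is [1, Remark 1.5(a)] and the first is a short computation.

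(b) Surjectivity cannot be dropped in Theorem 1.1, as the order embedding $C\mapsto(C+\Pi)/2$ shows.

(c) No duality is affine, and none preserves $d_p$ for some $1<p<\infty$. Indeed, a duality exchanges $\Pi$ and $M$. In either case it would fix $E=(\Pi+M)/2$, which by strict convexity is their unique $d_p$-midpoint. But $\mathcal R(E)=E$, whereas $\mathcal T(E)(\frac12,\frac14)=\frac14\neq\frac3{16}=E(\frac12,\frac14)$.

### 1.4 Structure of the paper

Section 2 represents SI copulas as growing families of diagrams. Section 3 characterizes a three-parameter family of copulas in terms of the order. Section 4 shows that isometries respect the levels $v$. The results stated above are proved in Section 5, and Section 6 concludes.

## 2 SI copulas as chains of diagrams

We write $|A|$ for Lebesgue measure. A *diagram* is a set $\{(t,u)\in(0,1)^2:u<h(t)\}$ with a decreasing *boundary function* $h\colon(0,1)\to[0,1]$. Sets that differ by a null set are identified, so diagrams are just the lower sets of the square for the componentwise order. They form a lattice $\mathcal Y$ under union and intersection. Let $\mathcal Y_v$ be the set of diagrams of area $v$. A *chain* is an increasing family $(A_v)_{v\in[0,1]}$ with $A_v\in\mathcal Y_v$.

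For $C\in\mathcal C^\uparrow$, let $A^C_v$ be the diagram whose boundary function is the right derivative $\partial_2^+C(v,\cdot)$. Then
$$C(v,t)=\big|A_v^C\cap((0,t)\times(0,1))\big|,\qquad \mathcal T(C)(v,u)=\big|A_v^C\cap((0,1)\times(0,u))\big|.\tag{3}$$
Put $\delta_v(C,D):=|A_v^C\,\triangle\,A_v^D|$. Thus $d_1(C,D)=\int_0^1\delta_v(C,D)\,dv$, and $\delta_v(M,\Pi)=2v(1-v)$.

**Lemma 2.1 (Chains).**

(i) The map $C\mapsto(A_v^C)_v$ is a bijection from $\mathcal C^\uparrow$ onto the set of chains.

(ii) Any two diagrams $A\subseteq A'$ belong to a common chain.

(iii) The space $(\mathcal C^\uparrow,d_1)$ is compact, and $(v,C,D)\mapsto\delta_v(C,D)$ is continuous.

**Proof.** (i): A copula is 2-increasing, so $\partial_2^+C(v,t)$ increases in $v$. Also $|A^C_v|=C(v,1)=v$. Conversely, for any chain the first formula in (3) defines a 2-increasing function with the boundary values of a copula and with concave sections.

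(ii): Interpolate linearly between the boundary functions $0\le h\le h'\le1$, and parametrize by area.

(iii): By the Arzelà–Ascoli theorem, $\mathcal C^\uparrow$ is compact for uniform convergence. Convergence of concave functions implies almost everywhere convergence of their derivatives, which gives compactness for $d_1$. The function $v\mapsto\delta_v(C,D)$ is 2-Lipschitz and vanishes at $0$ and $1$. Hence $\delta_v(C,D)^2\le2d_1(C,D)$, and continuity follows from the triangle inequality for $\delta_v$. ∎

By (3) and the definition of $\mathcal R$,
$$A_v^{\mathcal T(C)}=\{(u,t):(t,u)\in A_v^C\},\qquad A_v^{\mathcal R(C)}=\{(t,u):(1-t,1-u)\notin A^C_{1-v}\}.\tag{4}$$
The first identity is the reflection property in [1, Corollary 3.3]. It is a continuous version of the conjugation of partitions, which reverses their dominance order [5]. By (4), $\mathcal T$ and $\mathcal R$ are commuting involutions of $\mathcal C^\uparrow$ that preserve $d_1$.

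Since $\min\{h,u\}=h-(h-u)^+$ and $\partial_2C(v,\cdot)$ is decreasing, we also have
$$\mathcal T(C)(v,u)=v-\max_{0\le s\le1}\{C(v,s)-us\},\qquad C\in\mathcal C^\uparrow.\tag{5}$$
So $\mathcal T$ is decreasing and does not increase uniform distances. Being an involution, it is a duality and preserves uniform distances. Clearly, $\mathcal R$ is an order automorphism.

Both main theorems will be reduced to the following fact.

**Lemma 2.2.** Let $\phi$ be an increasing homeomorphism of $(0,1)$. If $\phi$ and $x\mapsto1-\phi(1-x)$ are both multiplicative, then $\phi=\mathrm{id}$.

**Proof.** By Cauchy's functional equation, $\phi(x)=x^k$ and $1-(1-x)^k=x^m$ for some $k,m>0$. Letting $x\downarrow0$ gives $m=1$ and $k=1$. ∎

## 3 Irreducible elements of the pointwise order

For $0<t<1$ and $0\le b<a\le1$, put $v:=ta+(1-t)b\in(b,a)$. We define the *elementary copula* $J=J_{t,a,b}$ by
$$J(w,0)=0,\qquad J(w,t)=\max\{wt,\;ta-(v-w)^+\},\qquad J(w,1)=w,$$
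and by linear interpolation in the second argument. The slopes of $J(w,\cdot)$ on $[0,t]$ and $[t,1]$ are
$$(w,w)\ \text{ for } w\notin(b,a),\qquad \Big(\frac{w-(1-t)b}{t},\,b\Big)\ \text{ for } b\le w\le v,\qquad\Big(a,\,\frac{w-ta}{1-t}\Big)\ \text{ for } v\le w\le a.$$
Both slopes increase in $w$, and the first is at least the second. Hence $J\in\mathcal C^\uparrow$. Moreover,
$$J(w,\cdot)\ne\Pi(w,\cdot)\iff b<w<a,\qquad\qquad\|J-\Pi\|_\infty=t(1-t)(a-b).\tag{6}$$
For $b<w<a$ the section has its only kink at $t$, so $J$ determines its parameters.

The next lemma shows that $J$ is the least SI copula with a prescribed value at one point. The existence of such a copula also follows from the classical bound [12, Theorem 3.2.3] and Siburg's least SI majorant [15, Theorem 3.3]. Part (iii) parallels the description of infima of arbitrary copulas that results from the completion theorem of Nelsen and Úbeda-Flores [13]. Throughout, $\sup$ denotes the least upper bound within $\mathcal C^\uparrow$, with $\sup\emptyset=\Pi$.

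**Lemma 3.1.** Let $C\in\mathcal C^\uparrow$.

(i) $J_{t,a,b}\le C$ if and only if $C(v,t)\ge ta$.

(ii) $C$ is the supremum of the elementary copulas below it.

(iii) If $C=\sup\mathcal A$ with $\mathcal A\neq\emptyset$, then $\mathcal T(C)$ is the pointwise infimum of $\{\mathcal T(D):D\in\mathcal A\}$.

**Proof.** (i): Necessity holds because $J(v,t)=ta$. Suppose that $C(v,t)\ge ta$. Since $C\ge\Pi$ and $C(\cdot,t)$ is increasing and 1-Lipschitz, we get $C(w,t)\ge J(w,t)$ for all $w$. Concavity of the sections gives $C\ge J$.

For the other parts, note that every triple $(v,t,c)$ with $vt<c\le\min\{v,t\}$ belongs to an elementary copula with $ta=c$. Indeed, take $a=c/t$ and $b=(v-c)/(1-t)$.

(ii): Let $E\in\mathcal C^\uparrow$ dominate all elementary copulas below $C$. If $c:=C(v,t)>vt$, the elementary copula of $(v,t,c)$ lies below $C$, so $E(v,t)\ge c$. At all other points, $E\ge\Pi=C$.

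(iii): As $\mathcal T$ is a duality, $\mathcal T(C)$ is the greatest lower bound of $\mathcal T(\mathcal A)$ in $\mathcal C^\uparrow$. Suppose that $c:=\inf_{D\in\mathcal A}\mathcal T(D)(v,t)>\mathcal T(C)(v,t)$ at some point. By (i), the elementary copula of $(v,t,c)$ is a lower bound of $\mathcal T(\mathcal A)$. It is not below $\mathcal T(C)$, a contradiction. ∎

Call $C\in\mathcal C^\uparrow\setminus\{\Pi\}$ *irreducible* if, for all $\mathcal A_1,\mathcal A_2\subseteq\mathcal C^\uparrow$,
$$C=\sup(\mathcal A_1\cup\mathcal A_2)\quad\Longrightarrow\quad C=\sup\mathcal A_1\ \text{ or }\ C=\sup\mathcal A_2 .$$
This notion does not require $\mathcal C^\uparrow$ to be a lattice, and it is preserved by order automorphisms.

**Proposition 3.2 (Irreducible copulas).** An SI copula is irreducible if and only if it is elementary.

**Proof.** Let $J=J_{t,a,b}=\sup(\mathcal A_1\cup\mathcal A_2)$. Since $b<v<a$, the function $s\mapsto J(v,s)-vs$ attains its maximum $ta-vt$ only at $s=t$. Apply Lemma 3.1(iii) and (5) at the point $(v,v)$. This yields an index $i$, copulas $D_n\in\mathcal A_i$ and points $s_n$ with
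$$D_n(v,s_n)-vs_n\to ta-vt .$$
As $D_n\le J$, we must have $s_n\to t$, and hence $D_n(v,t)\to ta$. By Lemma 3.1(i), every upper bound of $\mathcal A_i$ dominates $J$. Thus $J=\sup\mathcal A_i$.

Conversely, let $C$ be irreducible and $\varepsilon>0$. By total boundedness, the elementary copulas below $C$ can be split into finitely many sets of uniform diameter at most $\varepsilon$. By Lemma 3.1(ii) and induction, one of these sets has supremum $C$. It is nonempty because $C\ne\Pi$. For a member $J$ of this set, Lemma 3.1(iii) gives
$$\|C-J\|_\infty=\|\mathcal T(C)-\mathcal T(J)\|_\infty\le\varepsilon .$$
So $C$ is a uniform limit of elementary copulas, whose parameters we may assume to converge to some $(t,a,b)$. By (6), $t(1-t)(a-b)=\|C-\Pi\|_\infty>0$, so the limit is an admissible parameter. Elementary copulas depend continuously on their parameters, and therefore $C=J_{t,a,b}$. ∎

To read off the parameters from the order, we compare elementary copulas with two one-parameter families. For $s\in(0,1)$, let $O_s:=J_{s,1,0}$, which is the ordinal sum of two copies of $\Pi$, and let $N_s:=\mathcal T(O_s)$.

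**Lemma 3.3 (Comparison with $O_s$ and $N_s$).**

(i) $J_{t,a,b}\le O_s$ if and only if $\frac{v-b}{1-b}\le s\le\frac va$.

(ii) $J_{t,a,b}\not\le N_s$ if and only if $b<s<a$.

(iii) The maximal elementary copulas are exactly the $O_s$.

(iv) $\mathcal R(O_s)=O_{1-s}$ and $\mathcal R(N_s)=N_{1-s}$.

**Proof.** (i): By Lemma 3.1(i), the condition is $O_s(v,t)\ge ta$. Note that $ta\le\min\{v,t\}$ and $\frac{v-b}{1-b}\le v\le\frac va$.

For $s\ge v$, we have $O_s(v,t)=\min\{vt/s,v\}$, and the condition becomes $s\le v/a$. For $s\le v$, we have
$$O_s(v,t)=\min\Big\{t,\;v-(1-t)\frac{v-s}{1-s}\Big\}.$$
Since $v-ta=(1-t)b$, the condition becomes $\frac{v-s}{1-s}\le b$, that is, $s\ge\frac{v-b}{1-b}$.

(ii): The inequality $J\le N_s$ is equivalent to $O_s\le\mathcal T(J)$, and hence to $\mathcal T(J)(s,s)\ge s$. By (5), this means $J(s,\cdot)=\Pi(s,\cdot)$. Now use (6).

(iii): By (i), we have $J_{t,a,b}\le O_v$, while $O_r\le O_s$ only for $r=s$.

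(iv): By Lemma 3.1(i), $O_s$ is the least SI copula with $C(s,s)=s$. This equation is equivalent to $\mathcal R(C)(1-s,1-s)=1-s$, which gives the first identity. The second follows because $\mathcal R$ commutes with $\mathcal T$. ∎

## 4 Recovering the levels from the metric $d_1$

We embed $\mathcal C^\uparrow$ into a Hilbert space and consider the additive group generated by differences. The levels $v$ turn out to index the orthogonal decompositions of this group. This idea is borrowed from Eichler's theorem [9] on the unique orthogonal decomposition of a Euclidean lattice.

For $C\in\mathcal C^\uparrow$, $v\in(0,1)$ and $z=(t,u)\in(0,1)^2$, set
$$\chi_C(v,z):=\mathbf 1\{u<\partial_2^+C(v,t)\},\qquad f_C(z):=1-\int_0^1\chi_C(v,z)\,dv .$$
Then $f_C$ is a version of the conditional quantile function, and $\chi_C(v,z)=\mathbf 1\{f_C(z)<v\}$ whenever $v\neq f_C(z)$. The function $f_C$ is increasing in both arguments and uniformly distributed under Lebesgue measure. Conversely, every such function $f$ defines a chain $(\{f<v\})_v$, and hence an SI copula. We have
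$$d_1(C,D)=\|f_C-f_D\|_{L^1}=\|\chi_C-\chi_D\|_{L^2}^2.\tag{7}$$

Functions of this kind are known as continuous analogues of square Young tableaux [14], and we approximate them by actual tableaux. Divide the square into $n^2$ congruent cells. A *tableau* is a numbering of the cells by $1,\dots,n^2$ that increases along rows and columns. It defines a *tableau copula of order $n$* through
$$f(t,u)=\frac{k-1+\{nu\}}{n^2}\qquad\text{on the cell numbered }k,$$
where $\{nu\}$ is the fractional part of $nu$.

**Lemma 4.1 (Tableau copulas).**

(i) For each $C\in\mathcal C^\uparrow$, there are tableau copulas $C_n$ of order $n$ with $d_1(C_n,C)\to0$.

(ii) If $C,D$ are tableau copulas of order $n$, then $\delta_w(C,D)=0$ for $w\le n^{-2}$ and for $w\ge1-n^{-2}$.

(iii) Any two tableaux of order $n$ are joined by a sequence of tableaux in which each step exchanges two consecutive numbers.

**Proof.** (i): Let $\bar f_n$ be obtained by averaging $f_C$ over each cell. Number the cells by increasing average, breaking ties lexicographically. This is a tableau, and for its copula $C_n$ the functions $f_{C_n}$ and $\bar f_n$ are comonotone. A comonotone coupling minimizes the $L^1$-distance, and $f_{C_n}$ has the same law as $f_C$. Hence $\|f_{C_n}-\bar f_n\|_{L^1}\le\|f_C-\bar f_n\|_{L^1}\to0$, and (7) applies.

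(ii): The cells numbered $1$ and $n^2$ are the same in all tableaux.

(iii): If the tableaux differ, two cells numbered consecutively in the first appear in the opposite order in the second. These cells are incomparable in the componentwise order. Exchanging their numbers therefore gives a tableau, and it has one inversion fewer relative to the second. ∎

Let $\Omega_v:=\{(t,u)\in(0,1)^2:tu<v<t+u-tu\}$. This set is open. It is connected, since its vertical sections are intervals containing $u=v$. A lower set of area $v$ contains no point with $tu>v$, and it contains every point with $t+u-tu<v$. Thus all members of $\mathcal Y_v$ agree almost everywhere outside $\Omega_v$.

**Lemma 4.2.** Let $v\in(0,1)$, and let $S\subseteq(0,1)^2$ be measurable. If $|S\cap A|$ is the same for all $A\in\mathcal Y_v$, then $\mathbf 1_S$ is almost everywhere constant on $\Omega_v$.

**Proof.** Take an open rectangle $I=(t_1,t_2)\times(u_1,u_2)$ whose closure lies in $\Omega_v$. Let $Q,Q'\subset I$ be congruent closed axis-parallel squares, with $Q$ strictly above and strictly to the left of $Q'$. Let $U$ be the lower set generated by $Q\cup Q'$. Let $A^+$ be the lower set of points that dominate no point of $Q\cup Q'$, and put $A^-:=U\cap A^+$.

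No point of $Q$ is comparable with a point of $Q'$, so $U$ is the disjoint union of $A^-$, $Q$ and $Q'$. Therefore
$$|A^-|\le t_2u_2-2|Q|<v-|Q|,\qquad |A^+|\ge t_1+u_1-t_1u_1>v .$$
By Lemma 2.1(ii), there is a diagram $A$ of area $v-|Q|$ with $A^-\subseteq A\subseteq A^+$. Both $A\cup Q$ and $A\cup Q'$ belong to $\mathcal Y_v$, and so $|S\cap Q|=|S\cap Q'|$.

Shrinking the squares shows that $\mathbf 1_S$ takes the same value at two Lebesgue points in $I$ whenever one lies strictly above and to the left of the other. Any two Lebesgue points in $I$ can be compared in this way with a third one near the upper left corner. Hence $\mathbf 1_S$ is almost everywhere constant on $I$. The claim follows because $\Omega_v$ is connected. ∎

Put $F_C:=\chi_C-\chi_\Pi\in L^2((0,1)^3)$. Let $H$ be the closed linear span of these functions, and let $\Lambda\subseteq H$ be the closure of the set of their integer combinations. The elements of $\Lambda$ are integer-valued almost everywhere. Every $F\in H$ satisfies, for almost all $v$,
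$$\int F(v,z)\,dz=0\qquad\text{and}\qquad F(v,\cdot)=0\ \text{ a.e. outside }\Omega_v.\tag{8}$$
For a Borel set $B\subseteq(0,1)$, define $(P_BF)(v,z):=\mathbf 1_B(v)F(v,z)$.

**Proposition 4.3 (Orthogonal decompositions of $\Lambda$).** The orthogonal projections $P$ on $H$ with $P\Lambda\subseteq\Lambda$ are exactly the restrictions of the operators $P_B$ to $H$.

**Proof.** We first show that $P_BF_C\in\Lambda$ for $B=(0,x)$. Choose tableau copulas $C_n\to C$ and $D_n\to\Pi$ of order $n$. Exchanging the numbers $k$ and $k+1$ in a tableau changes $\chi$ only on the set
$$Z_k:=\big\{(v,t,u):k-1+\{nu\}<n^2v\le k+\{nu\}\big\}.$$
These sets are pairwise disjoint and do not depend on the tableau.

By Lemma 4.1(iii), $\chi_{C_n}-\chi_{D_n}$ is a finite sum of elements of $\Lambda$, each supported in one $Z_k$. Keeping only the terms with $k\le xn^2$, we obtain
$$\mathbf 1_{\bigcup_{1\le k\le xn^2}Z_k}\cdot(\chi_{C_n}-\chi_{D_n})\in\Lambda .$$
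The union differs from $\{v<x\}$ by a set of measure $O(n^{-2})$. So these functions converge in $L^2$ to $P_BF_C$, which therefore lies in $\Lambda$.

Sums and differences extend this to finite unions of intervals, and approximation in measure extends it to all Borel sets $B$. Hence $P_B$ maps $\Lambda$ into $\Lambda$ and $H$ into $H$. It is self-adjoint and idempotent, so its restriction is an orthogonal projection.

Conversely, let $P\Lambda\subseteq\Lambda$ and put $G_C:=PF_C$. By orthogonality,
$$\int G_C\,(F_D-G_D)=0\qquad\text{for all }C,D\in\mathcal C^\uparrow.\tag{9}$$
For $D=C$ the integrand is nonpositive, because $G_C$ is integer-valued and $|F_C|\le1$. It therefore vanishes, which means that $G_C\in\{0,F_C\}$ at almost every point.

Next, $F_CF_D\ge0$, since both factors are nonnegative where $\chi_\Pi=0$ and nonpositive where $\chi_\Pi=1$. So for arbitrary $C,D$ the integrand in (9) is nonnegative, and it vanishes as well.

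Let $\mathcal D\subset\mathcal C^\uparrow$ be countable and dense, and put $S:=\bigcup_{C\in\mathcal D}\{G_C\ne0\}$. For $D\in\mathcal D$, we have just seen that $G_D=F_D$ almost everywhere on $S$, while $G_D=0$ outside $S$. By linearity and density, $PF=\mathbf 1_SF$ for all $F\in H$.

Write $S_v$ for the section of $S$ at level $v$. Applying (8) to $PF_D$ shows that, for almost all $v$,
$$|S_v\cap A_v^D|=|S_v\cap A_v^\Pi|\qquad\text{for all }D\in\mathcal D .$$
By Lemma 2.1, the diagrams $A^D_v$ with $D\in\mathcal D$ are dense in $\mathcal Y_v$. Lemma 4.2 now shows that $S_v\cap\Omega_v$ has zero or full measure in $\Omega_v$. By the second part of (8), $P=P_B$ for $B=\{v:|S_v\cap\Omega_v|>0\}$. ∎

**Proposition 4.4 (Isometries respect levels).** Let $\Phi$ be a $d_1$-preserving bijection of $\mathcal C^\uparrow$. Then there is a homeomorphism $\phi$ of $(0,1)$ such that, for all $v\in(0,1)$ and $C,D\in\mathcal C^\uparrow$,
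$$A_v^C=A_v^D\iff A_{\phi(v)}^{\Phi(C)}=A_{\phi(v)}^{\Phi(D)}.$$

**Proof.** By (7) and polarization, the assignment $F_C\mapsto\chi_{\Phi(C)}-\chi_{\Phi(\Pi)}$ preserves inner products. It extends to a linear isometry $L\colon H\to H$ with
$$L(\chi_C-\chi_D)=\chi_{\Phi(C)}-\chi_{\Phi(D)}.$$
As $\Phi$ is onto, $LH=H$ and $L\Lambda=\Lambda$. By Proposition 4.3, the map $P\mapsto L^{-1}PL$ permutes the projections $P_B$.

Since $\|P_BF_M\|^2=\int_B2v(1-v)\,dv$, the projection $P_B$ determines $B$ up to a null set. Products and complementary projections correspond to intersections and complements. We thus obtain an automorphism of the Boolean algebra of Borel subsets of $(0,1)$ modulo null sets. Every such automorphism has the form $B\mapsto\sigma^{-1}(B)$, where $\sigma$ is a Borel isomorphism between sets of full measure that preserves null sets in both directions [11, Theorem 15.10]. Consequently,
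$$\int_B\delta_w(\Phi(C),\Phi(D))\,dw=\|P_BL(\chi_C-\chi_D)\|^2=\int_{\sigma^{-1}(B)}\delta_v(C,D)\,dv .$$
Substituting $w=\sigma(v)$, with Radon–Nikodym derivative $r>0$, gives
$$r(v)\,\delta_{\sigma(v)}(\Phi(C),\Phi(D))=\delta_v(C,D)\qquad\text{for almost all }v.\tag{10}$$
By separability and Lemma 2.1(iii), the exceptional null set can be chosen independently of $C$ and $D$.

The function $m(v):=\max_{C,D}\delta_v(C,D)$ is continuous and positive on $(0,1)$. Put $\bar\delta_v:=\delta_v/m(v)$. For $v,w\in(0,1)$, say that $w$ *matches* $v$ if
$$\bar\delta_w(\Phi(C),\Phi(D))=\bar\delta_v(C,D)\qquad\text{for all }C,D\in\mathcal C^\uparrow.$$
Taking maxima in (10) gives $r(v)m(\sigma(v))=m(v)$. So $\sigma(v)$ matches $v$ for almost all $v$.

Each $v$ has at most one match. Indeed, by (6), $\delta_w(J_{t,a,b},\Pi)>0$ exactly when $b<w<a$, so $\bar\delta_w$ determines $w$.

Now suppose that $w_j$ matches $v_j$, where $v_j\to v\in(0,1)$ and $w_j\to w\in[0,1]$. We claim that $w\in(0,1)$, in which case $w$ matches $v$ by continuity. Otherwise, take tableau copulas $C_n\to\Phi(M)$ and $D_n\to\Phi(\Pi)$ of order $n$. For fixed $n$ and large $j$, Lemma 4.1(ii) gives $\delta_{w_j}(C_n,D_n)=0$, and hence
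$$\delta_{v_j}\big(\Phi^{-1}(C_n),\Phi^{-1}(D_n)\big)=0 .$$
Letting $j\to\infty$ and then $n\to\infty$ yields $\delta_v(M,\Pi)=0$, which is false.

By compactness of $[0,1]$, it follows that every $v\in(0,1)$ has a unique match $\phi(v)$ and that $\phi$ is continuous. The same argument for $\Phi^{-1}$ gives a continuous inverse of $\phi$. The asserted equivalence follows from the definition of a match. ∎

## 5 Proofs of Section 1

Section 2 showed that the maps listed in Theorems 1.1 and 1.2 have the stated properties. They are distinct, since $\mathcal R(O_{1/3})=O_{2/3}$ and $\mathcal T(\Pi)=M$. As $\mathcal R$ and $\mathcal T$ are commuting involutions, they generate a Klein four-group. It remains to exclude all other maps.

**Proof of Theorem 1.1.** (i): Let $\Phi$ be an order automorphism. By Proposition 3.2 it permutes the elementary copulas, and by Lemma 3.3(iii) it permutes the $O_s$. The same holds for the order automorphism $\mathcal T\Phi\mathcal T$. Hence there are bijections $\alpha,\beta$ of $(0,1)$ with
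$$\Phi(O_s)=O_{\alpha(s)}\qquad\text{and}\qquad\Phi(N_s)=N_{\beta(s)}.$$
Write $\Phi(J_{t,a,b})=J_{t',a',b'}$ and $v'=t'a'+(1-t')b'$. Lemma 3.3(i) and (ii) give
$$\beta\big((b,a)\big)=(b',a'),\qquad\alpha\Big(\Big[\frac{v-b}{1-b},\frac va\Big]\Big)=\Big[\frac{v'-b'}{1-b'},\frac{v'}{a'}\Big].\tag{11}$$
Thus $\beta$ maps open intervals onto open intervals. So does $\beta^{-1}$, by the same argument for $\Phi^{-1}$, and therefore $\beta$ is a homeomorphism. Passing to $\mathcal T\Phi\mathcal T$ exchanges $\alpha$ and $\beta$, so $\alpha$ is a homeomorphism too.

By Lemma 3.3(iv), replacing $\Phi$ by $\mathcal R\Phi$ replaces $\beta$ by $1-\beta$. We may therefore assume that $\beta$ is increasing, and we must show that $\Phi=\mathrm{id}$.

Take $b=0$ and $0<a<1$ in (11). Then $b'=0$, $a'=\beta(a)$ and
$$\alpha([ta,t])=[t'\beta(a),t'].$$
If $\alpha$ were decreasing, we would have $\alpha(t)=t'\beta(a)\le\beta(a)$ for all $a$, which fails as $a\downarrow0$. So $\alpha$ is increasing, and $\alpha(ta)=\alpha(t)\beta(a)$. Letting $t\uparrow1$ shows that $\alpha=\beta$, and this function is multiplicative.

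The same reasoning applies to $\mathcal R\Phi\mathcal R$, for which $\beta$ is replaced by the increasing function $x\mapsto1-\beta(1-x)$. This function is thus multiplicative as well, and Lemma 2.2 gives $\alpha=\beta=\mathrm{id}$.

Now (11) yields $a'=a$, $b'=b$ and $v'=v$ for all parameters, and hence $t'=t$. So $\Phi$ fixes every elementary copula. By Lemma 3.1(ii), $\Phi=\mathrm{id}$.

(ii): If $\Phi$ is a duality, then $\Phi\mathcal T$ is an order automorphism, and (i) applies. ∎

**Proof of Theorem 1.2.** A distance-preserving self-map of a compact metric space is onto [6, Theorem 1.6.14]. So $\Phi$ is a bijection, and Proposition 4.4 provides a homeomorphism $\phi$. By (4), replacing $\Phi$ by $\mathcal R\Phi$ replaces $\phi$ by $1-\phi$. We may thus assume that $\phi$ is increasing, and we set $\phi(0)=0$ and $\phi(1)=1$.

By Proposition 4.4 and Lemma 2.1, the rule
$$\Psi(A_v^C):=A_{\phi(v)}^{\Phi(C)}$$
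defines a bijection of $\mathcal Y$ with $|\Psi(A)|=\phi(|A|)$. Nested diagrams lie in a common chain, so $\Psi$ and $\Psi^{-1}$ preserve inclusion. Hence $\Psi$ preserves unions and intersections.

The rectangles $K_{t,u}:=(0,t)\times(0,u)$ with $t,u\in(0,1]$ are exactly the non-null diagrams that are not a union of two strictly smaller diagrams. To see this, suppose that $K_{t,u}$ is a union of two diagrams. One of their boundary functions has left limit $u$ at $t$, and the corresponding diagram is $K_{t,u}$. Conversely, let a non-null diagram $A$ with right-continuous boundary function $h$ fail to be a rectangle. Then $0<h(s)<h(0+)$ for some $s$, and $A$ is the union of the strictly smaller diagrams $A\cap K_{s,1}$ and $A\cap K_{1,h(s)}$.

So $\Psi$ permutes the rectangles. Among the rectangles other than the whole square, the strips $K_{t,1}$ and $K_{1,u}$ are those for which the larger rectangles are totally ordered. Two strips are comparable exactly when they have the same direction. Hence $\Psi$ either preserves the two families of strips or exchanges them.

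Replacing $\Phi$ by $\mathcal T\Phi$ does not change $\phi$, so we may assume that the two families are preserved. Comparing areas gives
$$\Psi(K_{t,1})=K_{\phi(t),1}\qquad\text{and}\qquad\Psi(K_{1,u})=K_{1,\phi(u)}.$$
The areas of the intersection and the union of these strips now yield
$$\phi(tu)=\phi(t)\phi(u),\qquad 1-\phi\big(1-(1-t)(1-u)\big)=(1-\phi(t))(1-\phi(u)).$$
By Lemma 2.2, $\phi=\mathrm{id}$. Thus $\Psi$ fixes every rectangle. A diagram is determined by the rectangles it contains, so $\Psi=\mathrm{id}$, and hence $\Phi=\mathrm{id}$. ∎

**Proof of Corollary 1.3.** The listed maps have the required properties by (1), (2) and Section 2. Conversely, since $(C^\uparrow)^\uparrow=C^\uparrow$, each of the three conditions forces $\Gamma(C)=\Gamma(C^\uparrow)$. The restriction of $\Gamma$ to $\mathcal C^\uparrow$ is then a duality in case (i), an order automorphism in case (ii), and a $d_1$-preserving map in case (iii). The claims follow from Theorems 1.1 and 1.2 together with (1). ∎

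**Proof of Corollary 1.4.** Both $\rho$ and $\psi$ are $\mathcal R$-invariant. By Theorem 1.1 and (1), we may therefore replace $\Phi(C^\uparrow)$ by $\mathcal T(C)$. The identity for $\zeta_1$ is then [1, Remark 1.5(a)]. For $h\in[0,1]$ we have $\int_0^1\min\{h,u\}\,du=h-h^2/2$. Hence
$$\rho(\mathcal T(C))=12\Big(\frac12-\frac12\iint(\partial_2C)^2\Big)-3=1-\xi(C).\qquad∎$$

## 6 Conclusion

The upper product transform was introduced through conditional comonotonicity. On the class of SI copulas it is, up to passing to the survival copula, the only duality of the pointwise order and the only nontrivial isometry of $d_1$. In particular, the pairing of Chatterjee's $\xi$ with Spearman's rho, and of $\zeta_1$ with Spearman's footrule, is determined by the order. We have not determined the isometry groups of $\mathcal C^\uparrow$ for the uniform metric or for $d_p$ with $p>1$. The former contains all four maps found here, whereas for $1<p<\infty$ the latter contains no duality by Remark 1.5(c).
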